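# Limit Sets and Undecidability of the Distributed Projected Subgradient Algorithm over Two Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Lou and Hong showed that the distributed projected subgradient algorithm minimizes a weighted sum of the local costs when the network switches periodically among row stochastic graphs. We study the inverse problem: given the graphs, what can be achieved by choosing their order? Throughout, graphs have self-loops, schedules are uniformly jointly strongly connected, the constraint set is compact, and the stepsizes are non-increasing, square summable and not summable.

We first classify the limit sets for rational weights and costs $\frac12|x-q_i|^2$ with rational $q_i$. A nonempty compact set is the closure of the limits under periodic schedules of some network if and only if it is the closed convex hull of a computably enumerable set of rational points. Two digraphs with equal-neighbor weights always suffice. We then prove undecidability with an arbitrarily wide gap. Given two such digraphs, no algorithm can tell whether some schedule solves every convex problem exactly, or every schedule leaves a given 99% of the agents with at most 1% of the influence. Convergence under all schedules is also undecidable, even for one fixed pair of digraphs and linear costs on an interval. Finally, if every edge of each graph lies on a cycle of that graph, periods polynomial in $1/\varepsilon$ approximate every achievable weight vector to within $\varepsilon$, with constants depending on the network.

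## 1. Introduction

In distributed convex optimization, agents minimize the sum of their private costs by exchanging estimates with their neighbors. The basic method alternates local averaging with a projected subgradient step [2], [3]. It finds a minimizer of the sum when the weight matrices are doubly stochastic.

An agent with one-way links can normalize the weights on what it receives, but usually not the weights that others put on it. The matrices are then only row stochastic, and the method is biased. Known remedies change the algorithm. Subgradient-push uses out-degrees [4], and the methods of [5] and [6] use agent indices and auxiliary vectors of the size of the network.

Less is known about the unchanged algorithm. Sundaram and Gharesifard [7] observed that a common Perron vector gives convergence, while slow switching between different Perron vectors can cause oscillation. Li, Chen, Lou and Hong [1] asked when the algorithm converges over unbalanced graphs, and to what. They showed that each periodic order leads to a minimizer of a weighted sum, with weights depending on the order.

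The order is therefore a design variable. One would like to know which limits it can produce, whether it can cancel the bias, and whether the algorithm converges for every order. The corresponding question for consensus under arbitrary switching is decidable [8], so one might expect a finite test here as well. Our contributions are as follows.

- We determine exactly which sets occur as limit sets for rational least-squares data, and show that two equal-neighbor digraphs produce all of them (Theorem 2).
- We prove that no finite test exists. For two equal-neighbor digraphs, a removable bias cannot be distinguished from an almost total and unavoidable one, and convergence is undecidable (Theorem 3 and Corollary 1).
- We show that the achievable weights can be approximated when every edge lies on a cycle of its own graph, as in bidirectional or strongly connected graphs (Theorem 4).

The closest earlier results concern probabilistic automata. Their emptiness problem is undecidable [9], even with two letters [10] or positive matrices [11]. Building on Freivalds [12], Condon and Lipton obtained undecidability with a gap [13], and this was carried over to long-run averages in [14]. Under uniform ergodicity, approximation becomes decidable [15].

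These results do not apply directly. Self-loops allow any letter to be ignored with positive probability, which garbles the usual binary encoding of a large alphabet. Making the matrices positive destroys the gap. We overcome this with a clock that reads letters from rare events (Lemma 5). We also need exact control of the whole limit set and of the weight of every single agent. The form of Theorem 2 recalls the classification of entropies of multidimensional shifts [16]. We know of no earlier result of this form for distributed optimization.

Section 2 collects background and Section 3 formulates the problem. Section 4 states the results, which are proved in Section 5. Section 6 gives an example and Section 7 concludes.

**Notations:** Stochastic vectors are rows, and $\mathbf 1$ is the all-ones column. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $l_1$ norms, and $\|M\|$ for the largest $l_1$ norm of a row of $M$. The length of a word $u$ is $|u|$. The relative interior and affine hull of $K$ are $\operatorname{ri}K$ and $\operatorname{aff}K$.

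## 2. Preliminary knowledge

### 2.1 Graph theory

A stochastic matrix $A=[a_{ij}]$ defines a digraph in which $i$ *listens to* $j$ when $a_{ij}>0$. We identify the matrix with this weighted digraph. It is *equal-neighbor* if each agent listens to itself and gives the same weight to everyone it listens to. Such a matrix is determined by the unweighted digraph. The identity matrix $I$ represents an idle round.

A stochastic matrix with positive diagonal and a strongly connected graph is primitive. It has a unique stochastic left eigenvector for the eigenvalue 1, called its Perron vector, and this vector is positive.

### 2.2 Computability and automata

A set of integer or rational vectors is *computably enumerable* (c.e.) if some program lists its elements.

A *register machine* is a finite program acting on finitely many nonnegative integer registers. Each instruction either increments a register, or branches on whether a register is zero and decrements it if not. We use the following classical fact [17]. From a program listing $H\subset\mathbb N^d$ one can construct a register machine that, started with $\nu$ in its first $d$ registers and zero elsewhere, halts exactly when $\nu\in H$. We may assume that it empties its registers before halting.

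An *automaton* consists of a finite set $Q$, a rational stochastic vector $\iota$ on $Q$, and rational stochastic matrices $R_1,\dots,R_r$, called letters. We always include the *reset* letter $R_1=\mathbf 1\iota$. Diagonal entries may vanish. For a word $v$, let $R_v$ be the product of its letters, and put

$$\Omega=\overline{\operatorname{conv}}\{\iota R_v: v\text{ a word}\}.$$

## 3. Formulation and algorithm

Agents $1,\dots,n$, with $n\ge2$, wish to solve

$$\min\ \sum_{i=1}^n f_i(x),\qquad \text{s.t. } x\in X. \tag{1}$$

They run the algorithm of [2]:

$$v_i(k)=\sum_j a_{ij}(k)x_j(k),\qquad x_i(k+1)=P_X\big(v_i(k)-\alpha_kd_i(k)\big), \tag{2}$$

where $d_i(k)\in\partial f_i(v_i(k))$, $P_X$ is the projection onto $X$, and $x_i(0)\in X$. The following assumptions hold throughout.

**Assumption 1** (Costs). The set $X\subset\mathbb R^m$ is nonempty, compact and convex. Each $f_i$ is convex on an open set containing $X$, and its subgradients on $X$ have norm at most $L$.

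**Assumption 2** (Weights). The matrices $A(k)=[a_{ij}(k)]$ belong to a finite set $\mathcal A$ of stochastic matrices with positive diagonals, whose graphs have a strongly connected union. We call $\mathcal A$ a *family* and denote its smallest positive entry by $\eta$.

**Assumption 3** (Connectivity). For some integer $B$, any $B$ consecutive graphs have a strongly connected union. We call such a sequence a *schedule with constant $B$*. The constant may depend on the schedule.

**Assumption 4** (Stepsizes). The $\alpha_k>0$ are non-increasing, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

A schedule *realizes* a stochastic vector $w$ if all $x_i(k)$ converge to a common minimizer of $\sum_iw_if_i$ over $X$, for every dimension, constraint set, costs, stepsizes, initial state and choice of subgradients. It is *exact* if it realizes $(1/n,\dots,1/n)$, so that (2) always solves (1).

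A word $u=M_1\cdots M_T$ over $\mathcal A$ is *admissible* if its graphs have a strongly connected union. Let $P_u$ be its matrix product and $\mu_u$ the Perron vector of $P_u$. The periodic schedule of $u$ plays $M_T,\dots,M_1$ repeatedly. The *orbit* and *weight* of $u$ are

$$p_t=\mu_uM_1\cdots M_t,\qquad w(u)=\frac1T\sum_{t=1}^Tp_t .$$

The $p_t$ are the Perron vectors of the cyclic shifts of the product.

**Proposition 1** ([1, Theorem 3]). *The periodic schedule of an admissible word $u$ realizes $w(u)$.*

This also follows from Lemma 2 below. It leads to three questions.

- Which weights, and which limits, can be obtained by choosing the schedule?
- Can one decide whether some schedule is exact, or whether (2) converges under every schedule?
- For which graphs do short periods suffice?

## 4. Main results

### 4.1 Basic results

Put $\Phi(t,k)=A(t)\cdots A(k)$. The next lemma is standard.

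**Lemma 1.** *For each schedule there are stochastic vectors $\pi(k)=\pi(k+1)A(k)$ such that $p\,\Phi(t,k)\to\pi(k)$ as $t\to\infty$, for every stochastic $p$. If two schedules agree on $[s,t)$ and one of them has constant $B$, their vectors satisfy*

$$\sum_{s\le k<t}|\pi(k)-\tilde\pi(k)|_1\le\Gamma_B, \tag{3}$$

*where $\Gamma_B$ depends only on $n$, $\eta$ and $B$.*

We call $\pi_i(k)$ the *influence* of agent $i$ at time $k$. For a periodic schedule, $\pi(k)$ runs backwards through the orbit. Define the *weight set*

$$W(\mathcal A)=\overline{\{w(u):u\text{ admissible}\}}.$$

The following theorem, proved in Section 5.2, shows that this set describes all schedules, periodic or not.

**Theorem 1.** *For every family, $W=W(\mathcal A)$ is convex, and the following hold.*

1. *Every vector realized by a schedule lies in $W$.*
2. *Every vector in $\operatorname{ri}W$ is realized by a schedule.*
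3. *If $\mathcal A$ is rational and contains $I$, every rational vector in $\operatorname{ri}W$ is realized by a periodic schedule.*

**Remark 1.** Theorem 1 adapts familiar arguments about rotation sets [18], and serves here as a tool. Boundary points may or may not be realized, as Section 6 shows.

### 4.2 Classification of limit sets

Give each agent a *target* $q_i\in\mathbb R^m$, and take

$$f_i(x)=\tfrac12|x-q_i|^2,\qquad X=\operatorname{conv}\{q_1,\dots,q_n\}. \tag{4}$$

By Proposition 1, the closure of the set of limits of (2) under periodic schedules is

$$\mathcal L(\mathcal A,q)=\Big\{\sum_iw_iq_i:w\in W(\mathcal A)\Big\}.$$

We call it the *limit set*. Our first main result is proved in Section 5.4.

**Theorem 2.** *For a nonempty compact set $K\subset\mathbb R^m$, the following are equivalent.*

1. *$K=\mathcal L(\mathcal A,q)$ for some number of agents, some rational family and some rational targets.*
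2. *The same holds with a family of two equal-neighbor digraphs.*
3. *$K$ is the closed convex hull of a c.e. set of rational points.*

*In statement 2 one can also ensure that $\sum_i\pi_i(k)q_i\in K$ for every schedule and every $k$. Then all cluster points of (2), under all schedules, lie in $K$.*

**Remark 2.** The limit set of two unweighted digraphs can thus be exactly the unit disc, or any rational polytope. It can be $[0,\omega]$ for any finite limit $\omega>0$ of an increasing computable sequence of rationals. Some such numbers are not computable. So even for a single network, the furthest point to which scheduling can move the agents need not be computable.

### 4.3 Undecidability of exactness and convergence

For a set $S$ containing more than half of the agents, consider

$$X=[0,1],\qquad f_i(x)=-x\ \ (i\in S),\qquad f_i(x)=x\ \ (i\notin S). \tag{5}$$

The unique solution of (1) is then $1$, and the worst feasible point is $0$. Our second main result is proved in Section 5.5.

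**Theorem 3.** *Fix a rational $\varepsilon\in(0,\frac12)$. The input is a family of two equal-neighbor digraphs and a set $S$ of at least $(1-\varepsilon)n$ agents. No algorithm can decide which of the following holds, even when promised that one does.*

**(a)** *Some schedule is exact. Moreover, for the costs (5), any stepsizes and any initial state, some schedule makes both $0$ and $1$ cluster points of (2).*

**(b)** *Every schedule satisfies $\sum_{i\in S}\pi_i(k)\le\varepsilon$ for all $k$. Moreover, for the costs (5), algorithm (2) converges to $0$ under every schedule.*

*For families consisting of two equal-neighbor digraphs and $I$, the same holds with "some periodic schedule is exact" in (a).*

**Remark 3.** Take $\varepsilon=1/5$. In case (a), periodic weights approach the uniform vector. In case (b), they stay at $l_1$ distance at least $6/5$ from it. Hence, among pairs of digraphs that have an exact schedule, no computable function of $n$ bounds the period needed to get within distance $1$.

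The convergence question stays undecidable when only the costs vary.

**Corollary 1.** *There is one fixed family of two equal-neighbor digraphs for which the following is undecidable: given $b\in\mathbb Q^n$, does (2) converge under every schedule for the costs $f_i(x)=b_ix$ on $[0,1]$? This holds for any fixed stepsizes and initial state.*

### 4.4 Graphs in which every edge lies on a cycle

The digraphs constructed above have links across which no information can return within the same graph. The following theorem, proved in Section 5.6, shows that the gap in Theorem 3 requires such links.

**Theorem 4.** *Suppose that in each graph of $\mathcal A$, every edge lies on a directed cycle of that graph. There is $c=c(n,\eta)$ such that, for $0<\varepsilon\le\frac12$, every point of $W(\mathcal A)$ is within $l_1$ distance $\varepsilon$ of the weight of an admissible word of length at most*

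$$c\,\varepsilon^{-2}\ln^{\,n-1}(1/\varepsilon).$$

*The constant is effective. Hence, for rational families of this kind, $W(\mathcal A)$ can be computed to any Hausdorff accuracy.*

**Remark 4.** The individual graphs may be disconnected, so no mixing rate need hold uniformly over schedules. Theorem 4 concerns approximation and makes no claim about exact membership in $W(\mathcal A)$.

## 5. Proofs

### 5.1 Supporting lemmas

*Proof of Lemma 1.* A product of $(n-1)B$ consecutive matrices has all entries at least $\eta^{(n-1)B}$ [1, Lemma 4]. It therefore contracts $l_1$ distances between stochastic vectors by the factor $1-\eta^{(n-1)B}$. The compact sets $\{p\,\Phi(t,k):p\text{ stochastic}\}$ decrease with $t$, and their diameters decay geometrically in $t-k$. Let $\pi(k)$ be their common point. The recursion follows from $\Phi(t,k)=\Phi(t,k+1)A(k)$. In (3), both $\pi(k)$ and $\tilde\pi(k)$ have the form $p\,\Phi(t-1,k)$, so the sum is bounded by a geometric series. $\square$

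Let $y(k)=\frac1n\sum_ix_i(k)$ and $h_k=\max_i|x_i(k)-y(k)|$. We use two standard facts [1, Lemmas 2 and 8]. First, $h_k\to0$ and $\sum\alpha_kh_k<\infty$. Second, for $z\in X$,

$$|x_i(k+1)-z|^2\le\sum_ja_{ij}(k)|x_j(k)-z|^2+\alpha_k^2L^2-2\alpha_k\big(f_i(v_i(k))-f_i(z)\big).$$

Put $\zeta_k=\sum_i\pi_i(k)|x_i(k)-z|^2$, and let $\varphi(k)$ be the column with entries $f_i(y(k))-f_i(z)$. Multiplying by $\pi_i(k+1)$ and summing gives

$$\zeta_{k+1}\le\zeta_k+e_k-2\alpha_k\pi(k+1)\varphi(k), \tag{6}$$

where $e_k=\alpha_k^2L^2+2L\alpha_kh_k$ is summable. Also $\zeta_k-|y(k)-z|^2\to0$.

**Lemma 2.** *If $\xi_t=\sum_{k<t}(\pi(k)-w)$ is bounded, the schedule realizes $w$.*

*Proof.* Let $z$ minimize $\sum_iw_if_i$ over $X$. We have $|y(k+1)-y(k)|\le h_k+\alpha_kL$. Since $\varphi$ is bounded and $\alpha_k$ is non-increasing, the sequence $\alpha_k\varphi(k)$ has bounded variation and tends to zero. Summation by parts shows that $\sum_k\alpha_k(\pi(k+1)-w)\varphi(k)$ converges. Thus (6) becomes

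$$\zeta_{k+1}\le\zeta_k+e'_k-2\alpha_kw\varphi(k),$$

with $\sum e'_k$ convergent and $w\varphi(k)\ge0$. It follows that $\zeta_k$ converges and $\sum\alpha_kw\varphi(k)<\infty$. As $\sum\alpha_k=\infty$, some cluster point of $y(k)$ is a minimizer. Taking it as $z$ gives $y(k)\to z$. $\square$

**Lemma 3.** *Let $f_i(x)=b_ix$ on $[0,1]$, with $b$ a column.*

1. *If $\pi(k)b\ge\delta>0$ for all $k$, then (2) converges to $0$.*
2. *If $wb$ takes both strict signs on $W(\mathcal A)$, then for any stepsizes and initial state, some schedule makes both $0$ and $1$ cluster points.*

*Proof.* For statement 1, (6) with $z=0$ gives $\zeta_{k+1}\le\zeta_k+e_k-2\delta\alpha_ky(k)$. So $y(k)$ converges and $\sum\alpha_ky(k)<\infty$, which forces the limit to be $0$.

For statement 2, choose admissible words with $w(u)b>0>w(u')b$. By Proposition 1, their periodic schedules lead to $0$ and to $1$ from any state and starting time. As in [1] and [7], alternate between them, playing whole periods in stage $j$ until all agents are within $1/j$ of the corresponding endpoint. The result is a schedule with constant $2\max(|u|,|u'|)$. $\square$

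For the costs (4), the projection is inactive whenever $\alpha_k\le1$. Then $\bar x(k)=\sum_i\pi_i(k)x_i(k)$ satisfies

$$\bar x(k+1)=(1-\alpha_k)\bar x(k)+\alpha_k\sum_i\pi_i(k+1)q_i. \tag{7}$$

### 5.2 Proof of Theorem 1

We use two consequences of (3). If a schedule plays whole periods of an admissible word $u$ on $[s,t)$, then

$$\Big|\sum_{s\le k<t}\pi(k)-(t-s)w(u)\Big|_1\le\Gamma_{|u|}. \tag{8}$$

If a schedule has constant $B$ and $t\ge B$, the word $u_t=A(t-1)\cdots A(0)$ is admissible, and

$$\Big|\sum_{k<t}\pi(k)-t\,w(u_t)\Big|_1\le\Gamma_B. \tag{9}$$

Let $u,v$ be admissible and $a,b$ positive integers. By (8), the weight of $u^{aJ|v|}v^{bJ|u|}$ tends to $(a\,w(u)+b\,w(v))/(a+b)$ as $J\to\infty$. So $W$ is convex.

*Statement 1.* Use (4) with the coordinate vectors of $\mathbb R^n$ as targets and $\alpha_k=1/(k+1)$. By (7), $\bar x(t)=\frac1t\sum_{k=1}^t\pi(k)$. If the schedule realizes $w$, this tends to $w$. By (9), so does $w(u_t)$.

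*Statement 2.* Let $W$ contain the ball of radius $2\delta$ about $w$ in $\operatorname{aff}W$. Choose finitely many admissible words $u^j$ whose weights form a $\delta$-net of $W$. For every $\xi$ parallel to $\operatorname{aff}W$ there is then a $j$ with

$$\langle\xi,w(u^j)-w\rangle\le-\delta|\xi|. \tag{10}$$

Let $\Gamma=\max_j\Gamma_{|u^j|}$, and let $\ell$ be a common multiple of the lengths with $\delta\ell\ge\Gamma+1$.

Build the schedule in blocks of $\ell$ rounds, each repeating one $u^j$. The first block is arbitrary. At each later block boundary $t$, choose $j$ by (10) for $\hat\xi_t=t(w(u_t)-w)$, which depends only on the blocks already chosen. The schedule has constant $2\ell$.

Let $\xi_t$ be as in Lemma 2. By (9), $|\xi_t-\hat\xi_t|\le\Gamma_{2\ell}$. By (8), the increment $\xi_{t+\ell}-\xi_t$ is within $\Gamma$ of $\ell(w(u^j)-w)$, and its norm is at most $2\ell$. Hence

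$$|\xi_{t+\ell}|^2\le|\xi_t|^2-2(\delta\ell-\Gamma)|\xi_t|+c_0$$

for a constant $c_0$. So $\xi_t$ is bounded, and Lemma 2 applies.

*Statement 3.* Inserting $I$ after the $t$-th letter of a word repeats $p_t$ and leaves the rest of the orbit unchanged. So all orbit points lie in $W$, and $W$ is the closed convex hull of the vectors $\mu_u$.

Choose admissible $u^1,\dots,u^r$ such that the convex hull of the $\mu_{u^j}$ contains a neighborhood of $w$ in $\operatorname{aff}W$. For large $J$, the orbit $p_1,\dots,p_T$ of $(u^1)^J\cdots(u^r)^J$ passes close to each $\mu_{u^j}$, so its convex hull also contains such a neighborhood. Thus $w=\sum_t\lambda_tp_t$ with all $\lambda_t>0$. Since $w$ and the $p_t$ are rational, we may take $\lambda_t=N_t/N$ with positive integers $N_t$ summing to $N$. Inserting $N_t-1$ idle letters after the $t$-th letter gives weight $w$. $\square$

### 5.3 From programs to pairs of digraphs

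We convert a program into an automaton, the automaton into two matrices with positive diagonals, and those matrices into equal-neighbor digraphs. The first step uses the idea of [12], [13]: compare exponentially small probabilities and repeat the experiment until it gives an outcome.

**Lemma 4.** *From a program listing $H\subset\mathbb N^d\setminus\{0\}$ and integers $C\ge1$, $\beta\ge2$, one can construct an automaton with distinguished terminal states $0,\dots,d$, on which $\iota$ vanishes, such that the following hold.*

1. *For $\nu\in H$, the set $\Omega$ contains the distribution $(1,\,C\nu/|\nu|_1)/(1+C)$ on the terminals.*
2. *For every word $v$, the vector of terminal masses of $\iota R_v$ is a nonnegative combination of vectors $(D,C\theta)$ with $\theta$ stochastic. In each of them, either $D\ge\beta/2$, or $D=1$ and $\theta=\nu/|\nu|_1$ for some $\nu\in H$.*

*Proof. Step 1: computations as paths.* Take a register machine for $H$ and add a spare counter with index $0$. We draw a finite graph whose edges carry labels $\mathrm{inc}_s$, $\mathrm{dec}_s$ or $\mathrm{zero}_s$. Counters start at zero and may take any integer value. A path is *honest* if counter $s$ vanishes at each edge labeled $\mathrm{zero}_s$, and all counters vanish at the end.

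The start vertex has $d$ input loops $\mathrm{inc}_1,\dots,\mathrm{inc}_d$ and an edge $\mathrm{zero}_0$ to the first instruction. An increment instruction becomes one edge. A branch on register $s$ becomes an edge $\mathrm{zero}_s$ for the zero case. For the other case it becomes a subgraph whose paths spell

$$\mathrm{dec}_s\ (\mathrm{dec}_s\,\mathrm{inc}_0)^*\ \mathrm{zero}_s\ (\mathrm{dec}_0\,\mathrm{inc}_s)^*\ \mathrm{zero}_0 ,$$

where $*$ means any number of repetitions. With the spare counter at zero, this subgraph can be crossed honestly exactly when counter $s$ is positive, and its net effect is one decrement. So an honest path from start to halt using the $j$-th input loop $\nu_j$ times exists if and only if $\nu\in H$.

*Step 2: a penalty for dishonesty.* Take the edges as an alphabet. Call a function of words *representable* if it has the form $F(v)=\rho\,G_{v_1}\cdots G_{v_t}\sigma$, where the row $\rho$, the matrices $G_e$ and the column $\sigma$ are nonnegative and rational. Direct sums and Kronecker products show that sums and products of representable functions are representable.

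The indicator $\chi(v)$ that $v$ is a path from start to halt is representable, using one matrix unit per edge. So is the number $\nu_j(v)$ of uses of the $j$-th input loop, using $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ for that loop and $I$ otherwise.

For counter $s$, take $\rho=(1,1)$ and $\sigma=\frac12\mathbf 1$. Assign $\operatorname{diag}(\beta,\beta^{-1})$ to $\mathrm{inc}_s$, its inverse to $\mathrm{dec}_s$, the matrix $\sigma\rho$ to $\mathrm{zero}_s$, and $I$ to other edges. Cut $v$ into stretches at the edges $\mathrm{zero}_s$. The function represented is

$$\prod_{\text{stretches}}\frac{\beta^{a}+\beta^{-a}}2,$$

where $a$ is the net change of counter $s$ in the stretch. Let $D(v)$ be the product of these functions over all counters. Then $D(v)=1$ on honest paths and $D(v)\ge\beta/2$ on other paths. Define

$$F_0=\chi\,|\nu|_1D,\qquad F_j=C\chi\,\nu_j\quad(1\le j\le d).$$

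Each vector $F(v)=(F_0(v),\dots,F_d(v))$ is a nonnegative multiple of a vector of the kind in statement 2.

*Step 3: repetition.* By a direct sum, represent all $F_j$ with the same $\rho$ and $G_e$, and with columns $\sigma_j$. Normalize $\rho$ to a stochastic vector $\iota$. Multiply all $G_e$ and $\sigma_j$ by one small positive rational, so that each $G_e$ is substochastic and $\sum_j\sigma_j\le\mathbf 1$. Now $\iota G_v\sigma_j=\kappa(v)F_j(v)$, with $\kappa(v)>0$ independent of $j$.

Call the indices of these matrices working states, and add a dump state and the terminals. The letters are the reset and the following, all of which fix the terminals.

- The letter $e$ acts by $G_e$ on working states, sends the missing mass to the dump, and fixes the dump.
- The letter $\#$ sends each working state $a$ to terminal $j$ with probability $\sigma_j(a)$. It redistributes all remaining nonterminal mass according to $\iota$.

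After the last reset, each completed round $v\#$ adds a nonnegative multiple of $F(v)$ to the terminals. This proves statement 2. For an honest path $v$ from start to halt with input $\nu\in H$, repeating $v\#$ absorbs all the mass in the proportions $F(v)$. This proves statement 1. $\square$

The next lemma is the main step.

**Lemma 5.** *From any automaton one can construct a rational family $\{A_1,A_2\}$ on a subset of $\mathcal C\times Q$, where $\mathcal C$ is a finite set with a distinguished element $U_0$. The following hold both for $\mathcal A=\{A_1,A_2\}$ and for $\mathcal A=\{A_1,A_2,I\}$.*

1. *For every schedule and every $k$, the $Q$-marginal of $\pi(k)$ lies in $\Omega$.*
2. *For every $p\in\Omega$, the product distribution $\delta_{U_0}\otimes p$ lies in $W(\mathcal A)$.*

*Proof.* We regard stochastic matrices as transition matrices. Choose a prime $N\ge2r+1$. Call $h\in\mathbb Z_N$ a *phase*, and call the phases $2,4,\dots,2r$ *active*. The clock $\mathcal C$ has three states $U_h,V_h,Z_h$ for each phase. The transitions on $\mathcal C\times Q$ are as follows, and all remaining probability stays in place.

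| Matrix | Clock move | Probability | Action on $Q$ |
|---|---|---|---|
| $A_1$ | $U_h\to V_h$ | $3/4$ | none |
| $A_1$ | $V_h\to Z_h$ | $1/2$ | none |
| $A_2$ | $Z_h\to U_{h+1}$ | $1/2$ | none |
| $A_2$ | $V_h\to U_{h+1}$, $h$ inactive | $1/2$ | none |
| $A_2$ | $V_{2l}\to U_{2l}$, $1\le l\le r$ | $1/2$ | $R_l$ |

All diagonal entries are at least $1/4$.

*Step 1: two exact operations.* Let $\mathcal S$ be the closure of the set of products of $A_1$ and $A_2$. It is a compact semigroup containing the limits $A_1^\infty$ and $A_2^\infty$. The matrix $A_2^\infty$ sends all mass to $U$-states. Take the elements of $\mathcal S$ with this property and restrict them to the $U$-states. They form a compact semigroup $\mathcal T$ of stochastic matrices on $\mathbb Z_N\times Q$.

The product $A_1^\infty A_2^\infty$ gives the rotation $\Theta:(h,q)\mapsto(h+1,q)$, so $\Theta\in\mathcal T$. Let $E$ fix states of inactive phase, and let it move each active phase $2l$ to $2l-1$ while applying $R_l$. Since $2l-1$ is inactive, $E^2=E$. We claim that $E\in\mathcal T$.

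After $A_1^k$, a clock started at $U_h$ is still at $U_h$ with probability $4^{-k}$. It is at $V_h$ with probability

$$\gamma_k=\sum_{j=0}^{k-1}4^{-j}\cdot\tfrac34\cdot2^{-(k-1-j)}=3(2^{-k}-4^{-k}).$$

Thus $A_1^kA_2^\infty$ restricts to $4^{-k}I+\gamma_kE\Theta+(1-\gamma_k-4^{-k})\Theta$. Multiplying on the right by $\Theta^{N-1}=\Theta^{-1}$ shows that $\mathcal T$ contains

$$T_k=(1-\gamma_k)I+\gamma_kE+4^{-k}(\Theta^{-1}-I).$$

Errors add under products of stochastic matrices, and $E$ is idempotent. Hence

$$\|T_k^J-E\|\le2J4^{-k}+2(1-\gamma_k)^J .$$

With $J=3^k$, both terms tend to zero. So $E\in\mathcal T$.

*Step 2: synchronizing the clock.* Both $\Theta$ and $E$ act deterministically on the phase. We use a simple case of the fact that a prime cycle and one non-injective map can synchronize all states [19].

Let $h\ne h'$. For some $t$, the phase $h+t$ is active and $h'+t$ is not. Otherwise the active set would be invariant under adding $h'-h$, which generates $\mathbb Z_N$. Applying $\Theta^tE$ lowers the difference $h-h'$ by one modulo $N$. Repeating this merges the two phases, and merging pairs in turn brings all phases to a single one.

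We can now apply any $R_l$ exactly once, by rotating to phase $2l$ and applying $E$. Start with $A_2^\infty$, synchronize, apply the reset and then the letters of a word $v$, and rotate to phase $0$. This gives

$$\mathbf 1z^v\in\mathcal S,\qquad\text{where }z^v=\delta_{U_0}\otimes\iota R_v. \tag{11}$$

*Step 3: the family.* Keep only the states reachable from the support of $z^\emptyset=\delta_{U_0}\otimes\iota$. They form a closed set, which by (11) carries every $z^v$. By (11) for the empty word, each state can reach every state in the support of $z^\emptyset$. So the union graph on the retained states is strongly connected.

The moves of the clock do not depend on the $Q$-component. Start from $z^\emptyset$ and apply any word in $A_1,A_2,I$. Conditionally on the path of the clock, the $Q$-component has law $\iota R_v$ for some $v$. So the $Q$-marginal of $z^\emptyset\Phi(t,k)$ lies in $\Omega$. Letting $t\to\infty$ proves statement 1.

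For statement 2, use (11) to choose a word $u$ with $\|P_u-\mathbf 1z^v\|\le\delta$. The word $A_1A_2\,u\,A_2^J$ is admissible. Since $z^vA_2=z^v$, the last $J$ points of its orbit are within $l_1$ distance $\delta$ of $z^v$. Letting $J\to\infty$ and then $\delta\to0$ gives $z^v\in W(\mathcal A)$. Finally, $W(\mathcal A)$ is closed and convex. $\square$

**Lemma 6.** *Let $\{A_1,A_2\}$ be a rational family and $\tau$ a positive rational stochastic vector on its states. One can construct a family of two equal-neighbor digraphs on $n$ agents, divided into cells $\mathcal V_s$ of sizes $n\tau_s$, as follows. Let $\Lambda$ be the matrix whose row $s$ is uniform on $\mathcal V_s$. Then schedules of the two families correspond, and the new influence vectors are $\pi(k)\Lambda$. The same holds after adding $I$ to both families.*

*Proof.* Choose an integer $g$ such that, for both matrices $[a_{st}]$, all $ga_{st}$ and $ga_{st}\tau_s/\tau_t$ are integers and $ga_{ss}\ge2$. Choose $n$ so that all $n_s=n\tau_s$ are integers at least $g$. Number the agents of $\mathcal V_s$ from $0$ to $n_s-1$.

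Fix one of the matrices, $A$, and write $e=ga_{st}$.

- If $s=t$, agent $i$ listens to agents $i,\dots,i+e-1$ of its own cell, modulo $n_s$.
- If $s\ne t$, agent $i$ of $\mathcal V_s$ listens to the $e$ agents $ie,\dots,ie+e-1$ of $\mathcal V_t$, modulo $n_t$.

Every agent listens to exactly $g$ agents, including itself. Each agent of $\mathcal V_t$ is heard by exactly $n_se/n_t$ agents of $\mathcal V_s$. So the equal-neighbor matrix $\tilde A$ satisfies $[\Lambda\tilde A]_{sj}=a_{st}/n_t$ for $j\in\mathcal V_t$, that is, $\Lambda\tilde A=A\Lambda$.

Each cell is strongly connected in both digraphs, and distinct cells are linked exactly when the corresponding states are. Thus a word is admissible for one family exactly when it is admissible for the other. Finally, $p\Lambda\tilde\Phi(t,k)=p\,\Phi(t,k)\Lambda\to\pi(k)\Lambda$. $\square$

In particular, the new weight set is $W\Lambda$, and $\tau\Lambda$ is the uniform vector.

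### 5.4 Proof of Theorem 2

Statement 2 clearly implies statement 1. For a rational family, the admissible words can be listed, and $w(u)$ is rational and computable from $u$. Since $W$ is convex, statement 1 implies statement 3.

Now let $K=\overline{\operatorname{conv}}\,Y$ with $Y\subset\mathbb Q^m$ c.e. The affine hull of $K$ is spanned by rational points. Choose a rational $o\in\operatorname{ri}K$. Choose also a simplex $\Delta$ in $\operatorname{aff}K$, with rational vertices $s_1,\dots,s_d$, such that $K\subset\operatorname{ri}\Delta$.

By compactness, there is a positive integer $C$ such that

$$y^+=y+(y-o)/C\in\Delta\qquad\text{for all }y\in K.$$

Note that $y=(o+Cy^+)/(1+C)$. Since $o\in\operatorname{ri}K$, there is then an integer $\beta\ge2$ such that

$$\frac{Do+Cs}{D+C}\in K\qquad\text{for all }s\in\Delta,\ D\ge\beta/2. \tag{12}$$

Let $H$ be the set of nonzero $\nu\in\mathbb N^d$ with $\sum_j\nu_js_j/|\nu|_1=y^+$ for some $y\in Y$. It is c.e. Every $y\in Y$ arises in this way, because $y^+$ has nonnegative rational barycentric coordinates.

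Apply Lemma 4. Give terminal $j\ge1$ the target $s_j$, and give every other state the target $o$. By statement 2 of that lemma, the mean target under $\iota R_v$ is a convex combination of $o$, points of $Y$, and points of the form (12). It therefore lies in $K$. By statement 1 of the lemma, every $y\in Y$ is the mean target of an element of $\Omega$. So taking the mean target maps $\Omega$ onto $K$.

Apply Lemma 5, and then Lemma 6 with uniform $\tau$. Each agent inherits the target of the $Q$-component of its cell. Statement 1 of Lemma 5 gives $\sum_i\pi_i(k)q_i\in K$ for every schedule, and hence $\mathcal L\subset K$. Statement 2 of Lemma 5 gives $K\subset\mathcal L$.

Finally, for large $k$, (7) yields $\operatorname{dist}(\bar x(k+1),K)\le(1-\alpha_k)\operatorname{dist}(\bar x(k),K)$. Since $\sum\alpha_k=\infty$ and $h_k\to0$, all cluster points lie in $K$. $\square$

### 5.5 Proofs of Theorem 3 and Corollary 1

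Although $W$ cannot be computed in general, its affine hull can. This allows us to make every agent's weight exactly $1/n$.

**Lemma 7.** *For a rational family, one can compute a positive rational point of $\operatorname{ri}W$.*

*Proof.* Fix a word $u_0$ containing every letter. By (8), $w(u_0u^J)\to w(u)$ for admissible $u$. So the vectors $w(u_0v)$, over all words $v$, have the same linear span as $W$.

Associate with each letter $M$ the block matrix $\hat M=\left(\begin{smallmatrix}M&M\\0&I\end{smallmatrix}\right)$. The product $\hat M_u$ along a word $u$ has upper blocks $P_u$ and $\Sigma_u=\sum_tM_1\cdots M_t$. For admissible $u$, the adjugate of $I-P_u$ is a nonzero multiple of $\mathbf 1\mu_u$. Hence the first row of $\operatorname{adj}(I-P_u)\Sigma_u$ is a nonzero multiple of $w(u)$.

For $u=u_0v$, this row is a linear function of the vector $\Psi(v)$ of all monomials of degree at most $n$ in the entries of $\hat M_v$. Appending a letter to $v$ acts linearly on $\Psi(v)$. So the spans of $\{\Psi(v):|v|\le t\}$ grow strictly until they become constant. They are constant once $t$ reaches the number of monomials.

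We thus obtain a computable finite list of periodic weights whose affine hull is $\operatorname{aff}W$. Their mean is the required point. $\square$

*Proof of Theorem 3.* We reduce from the halting problem. Given a program, let $d=1$, and let $H=\{1\}$ if it halts and $H=\emptyset$ otherwise. A program listing $H$ is obtained effectively. Apply Lemma 4 with $C=\lceil2/\varepsilon\rceil$ and $\beta=2\lceil C/\varepsilon\rceil$, and then Lemma 5. Let $W$ be the weight set of the resulting family, with or without $I$ as required.

Call a state *accepting* if its $Q$-component is terminal $1$. Let $z$ put mass $1/(1+C)$ on $(U_0,0)$ and mass $C/(1+C)\ge1-\varepsilon/2$ on $(U_0,1)$. If the program halts, then $z\in W$. So if either of these two states was discarded in Lemma 5, we already know that the program does not halt.

Otherwise, compute $w^\circ\in\operatorname{ri}W$ by Lemma 7 and set

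$$\tau=(1-\varepsilon/2)\,z+(\varepsilon/2)\,w^\circ .$$

This vector is positive and rational, and it is computed without knowing whether the program halts. Apply Lemma 6 with this $\tau$, and let $S$ be the union of the accepting cells. Then $|S|/n\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

Suppose the program halts. Then $z\in W$, so $\tau\in\operatorname{ri}W$, and the uniform vector $\tau\Lambda$ lies in $\operatorname{ri}(W\Lambda)$. Theorem 1 gives an exact schedule, which can be periodic if $I$ is available. The set $W\Lambda$ also contains $z^\emptyset\Lambda$, which gives $S$ no weight. For the costs (5), the weighted slope is positive at this vector and negative at the uniform one. Lemma 3 then gives an oscillating schedule. This is case (a).

Suppose the program does not halt. By Lemma 4, every terminal mass vector is a nonnegative combination of vectors $(D,C)$ with $D\ge C/\varepsilon$. So every element of $\Omega$ gives terminal $1$ mass at most $\varepsilon$. By Lemmas 5 and 6, $\sum_{i\in S}\pi_i(k)\le\varepsilon$ for every schedule and every $k$. Lemma 3 with $\delta=1-2\varepsilon$ shows that (2) converges to $0$. This is case (b).

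An algorithm separating (a) from (b) would therefore decide halting. $\square$

*Proof of Corollary 1.* Let $H$ be an undecidable c.e. set of positive integers. Apply Theorem 2 once, to

$$K=\overline{\operatorname{conv}}\{(1/s,1/s^2):s\in H\}.$$

For a positive integer $t$, put $\delta_t=1/(2t^2(t+1)^2)$ and define the affine function

$$\psi_t(y)=y_2-2y_1/t+1/t^2-\delta_t .$$

Its value at $(1/s,1/s^2)$ is $(1/s-1/t)^2-\delta_t$. This equals $-\delta_t$ if $s=t$ and is at least $\delta_t$ otherwise. Set $b_i=\psi_t(q_i)$.

If $t\notin H$, then $\psi_t\ge\delta_t$ on $K$, so $\pi(k)b\ge\delta_t$ for every schedule. If $t\in H$, then $wb$ takes both strict signs on $W$. By Lemma 3, algorithm (2) converges under every schedule exactly when $t\notin H$. $\square$

### 5.6 Proof of Theorem 4

The first step is known for symmetric link patterns [20]. The second uses a recursive splitting by connectivity, in the spirit of [21]. All implied constants depend effectively on $n$ and $\eta$ only.

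*Step 1: every positive entry of every product is at least $\eta^{n-1}$.* Start from a coordinate column vector and multiply it on the left by letters, one at a time. Its support never shrinks.

If a letter leaves the support unchanged, no agent outside the support listens to one inside. By the cycle condition, no agent inside listens to one outside. So the smallest positive entry does not decrease. If the support grows, the smallest positive entry is at least $\eta$ times its previous value. This happens at most $n-1$ times.

*Step 2: every product is within $\varepsilon$, in $\|\cdot\|$, of a product of $O(\ln^{n-1}(1/\varepsilon))$ letters.* By the cycle condition, the connected components of the union graph of a word are strongly connected. Define the *level* of a word as $n$ minus their number. Let $\ell_r(\varepsilon)$ be a length sufficient for all words of level at most $r$. Words of level $0$ have product $I$, so $\ell_0=0$.

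Let $u$ have level $r\ge1$. Cut it, from the right, into shortest segments of level $r$ and a remainder of lower level. Each segment has the same components as $u$, and consists of one letter followed by a word of lower level.

On each component, the product of a segment is irreducible with positive diagonal. So the product of $n-1$ consecutive segments is positive there. By Step 1, it contracts the distance between distributions on that component by the factor $1-\eta^{n-1}$. Put

$$J=(n-1)\lceil\eta^{1-n}\ln(4/\varepsilon)\rceil .$$

If there are more than $J$ segments, deleting everything to the left of the last $J$ changes the product by at most $\varepsilon/2$.

What remains consists of at most $J$ single letters and $J+1$ words of lower level. Approximating each of the latter to within $\varepsilon/(2J+2)$ gives

$$\ell_r(\varepsilon)\le J+(J+1)\,\ell_{r-1}\big(\varepsilon/(2J+2)\big).$$

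By induction, $\ell_r(\varepsilon)=O(\ln^r(1/\varepsilon))$.

*Step 3: shortening the period.* Let $\ell=\max(n^2,\ell_{n-1}(\varepsilon))$. Taking one letter for each edge of the union graph gives an admissible word $u_0$ of length at most $\ell$.

Let $u$ be admissible, and extend its letters and its orbit $p_t$ periodically. A high power of a cyclic shift of $u$ has all rows within $\varepsilon$ of $p_t$. By Step 2, there is a word $g_t$ of length at most $\ell$ whose product has all rows within $2\varepsilon$ of $p_t$.

Put $N=\lceil\ell/\varepsilon\rceil$. Let $b_t$ be the $N$ letters following position $t$, and let $m_t=\frac1N\sum_{j=1}^Np_{t+j}$. Then $w(u)$ is the mean of the $m_t$ over a period. By Carathéodory's theorem, it is a convex combination of at most $n$ of them. Round the coefficients to multiples of $1/R$, where $R=\lceil n/\varepsilon\rceil$. This gives indices $t_1,\dots,t_R$ with

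$$\Big|w(u)-\frac1R\sum_{j=1}^Rm_{t_j}\Big|_1\le\varepsilon .$$

Consider the admissible word $u'=u_0\,g_{t_1}b_{t_1}\cdots g_{t_R}b_{t_R}$. Along each $b_{t_j}$, its orbit is within $2\varepsilon$ of the corresponding part of the orbit of $u$. The other letters number at most $(R+1)\ell$, which is at most a fraction $2\varepsilon$ of the word. Hence

$$|w(u')-w(u)|_1\le\varepsilon+2\varepsilon+4\varepsilon=7\varepsilon,$$

and $|u'|\le(R+1)\ell+RN=O(\varepsilon^{-2}\ln^{n-1}(1/\varepsilon))$. Periodic weights are dense in $W$, so replacing $\varepsilon$ by $\varepsilon/8$ proves the bound. Listing all admissible words up to this length approximates $W$. $\square$

## 6. An illustrative example

Take two agents and the equal-neighbor matrices

$$A_1=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\1/2&1/2\end{pmatrix}.$$

Multiplying a stochastic vector by $A_1$ sets its second entry to $1/2$, and multiplying by $A_2$ halves that entry. Thus $W=\{w:0\le w_2\le1/2\}$. The endpoint $w_2=1/2$ is realized by using $A_1$ alone. The endpoint $w_2=0$ is not realized: a schedule with constant $B$ uses $A_1$ in every $B$ rounds, so the average influence of agent 2 is asymptotically at least $1/(2B)$.

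The order matters even when the frequencies agree:

$$w_2(A_1A_2)=\tfrac38,\qquad w_2(A_1A_2A_2A_1)=\tfrac{11}{32}.$$

For the costs (4) with targets $0$ and $1$, these are the two limits. Alternating longer and longer stretches of the two schedules, as in Lemma 3, makes (2) oscillate between them.

This sequence uses each graph once in every interval $[2t,2t+2)$, so it is quasi-periodic in the sense of [1]. The assertion in [1, Theorem 4] that quasi-periodic switching between two graphs always converges therefore fails as stated. Nothing above relies on it.

## 7. Conclusions

We studied what the order of unbalanced graphs can do to the distributed projected subgradient algorithm. For rational least-squares data, the limit sets are exactly the nonempty compact sets that are closed convex hulls of c.e. sets of rational points, and two equal-neighbor digraphs produce all of them. For such pairs, both the existence of an exact schedule and convergence under all schedules are undecidable. When every edge lies on a cycle of its own graph, short periods approximate all achievable weights.

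The negative results use exact weights, graphs that are not individually strongly connected, and schedules whose connectivity constant is not bounded in advance. We leave open how few agents suffice, and whether the gap in Theorem 3 survives small perturbations of the weights.
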